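# Ensembles of Near-Optimal Closed-Loop Controllers: An Impossibility Theorem and Sharp Error Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural feedback controllers are often improved by averaging several trained networks. We ask whether this operation, or any other way of combining their outputs, preserves near-optimality. For control-affine problems with a locally smooth value function, the answer is negative. Every smooth, compactly supported perturbation of the optimal feedback is exactly the mean of two controllers that are arbitrarily close to optimal from every initial state. More generally, a pointwise rule that respects unanimous decisions preserves near-optimality only if it always copies one fixed member. We then quantify two remedies. If the members' errors are $\Lambda$-Lipschitz, the mean, the median and every other nontrivial Lipschitz rule amplify the excess cost by a factor of order exactly $\Lambda$ in the worst case. Under actuator noise of intensity $\nu$, the mean of $\epsilon$-optimal controllers has a guarantee independent of the Lipschitz constant, the horizon and the dimension. This guarantee is nearly Jensen's inequality when $\epsilon\ll\nu$. It grows doubly exponentially in $\epsilon/\nu$, at a rate that is sharp for controllers with memory.

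**Keywords:** Closed-loop optimal control, Ensemble, Distribution mismatch, Impossibility theorem.

## 1 Introduction

A closed-loop optimal control prescribes an action at every time-state pair. In high dimensions it is commonly approximated by a neural network fitted to open-loop optimal paths. Zhang, Long, Hu, E and Han [1] improve this approach by progressive optimal path sampling (POPS), which moves the training data toward the states that the network visits.

Their quadrotor experiment has a second ingredient, which they do not analyze: the outputs of five independently trained networks are averaged. After the last POPS iteration, this lowers the mean ratio of cost to optimal cost from 1.17 to 1.03. Before any resampling, the same operation raises it from 16.43 to 20.37. The subsequent work [2] makes an average of networks the final output of its algorithm.

In regression, the squared loss of an average never exceeds the average squared loss [3]. One might expect the same in control, because the excess cost is also a squared error. However, each controller is scored along its own paths, and the ensemble follows different ones. This raises the question studied here:

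*If every member is near-optimal from every initial state, must the ensemble be near-optimal? If the mean fails, does some other rule succeed?*

A scalar example shows what can go wrong. Take $\dot x=u$ with cost $\int_0^Tu^2\,dt$, and let
$$u_1=2\sin^2(x/h),\qquad u_2=2\cos^2(x/h).$$
Each member is trapped between two of its zeros and pays at most $\pi h$. Their mean is the constant $1$ and pays $T$. We show that this failure occurs in general nonlinear problems and cannot be repaired by changing the rule.

Our contributions are the following.

- We show that the performance of the members places no restriction on their mean or median, even when the members are independent and identically distributed (Theorem 1).
- We classify the unanimous pointwise rules that preserve near-optimality. They are the rules that copy one fixed member (Theorem 2).
- We determine the order of the worst amplification for Lipschitz members (Theorem 3). On the linear quadratic regulator (LQR) example of [1], it is linear in the horizon for worst-case cost and exponential for mean test cost (Theorem 4).
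- We prove that actuator noise restores a guarantee without any Lipschitz bound, and we find its sharp behavior for small and large errors (Theorem 5).

## 2 Preliminary

### 2.1 Control Problem and Performance Difference

We consider
$$\dot x=f(t,x)+G(t,x)u,\qquad J(u;x_0)=\int_0^TL(t,x,u)\,dt+M(x(T)),$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The data are smooth and $G$ has rank $m$. The running cost is $u^\top R(t,x)u$ plus terms affine in $u$, with $R\succ0$. The three examples of [1] have this form. Let $V$ be the value function.

**Assumption.** There is an open set $\Omega\subset\mathbb R^n$ such that each initial state $z\in\Omega$ has a unique optimal path $x^*(t;z)$. The map $(t,z)\mapsto(t,x^*(t;z))$ is a diffeomorphism from $[0,T]\times\Omega$ onto a relatively open set on which $V$ is smooth.

Linear quadratic problems of the above form with nonnegative costs satisfy this with $\Omega=\mathbb R^n$. For nonlinear problems, smoothness is required only in a tube of optimal paths.

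We use $(t,z)$ as coordinates in this tube. Let $u^*$ be the optimal feedback and write $u=u^*+v$. The chain rule gives
$$\dot z=H(t,z)v,\qquad H=(\partial_zx^*)^{-1}G, \tag{1}$$
and $H$ has rank $m$. Completing the square in the Hamilton–Jacobi–Bellman equation gives $L+\frac{d}{dt}V=v^\top Rv$. The *performance difference* is therefore
$$D(u;z_0):=J(u;z_0)-V(0,z_0)=\int_0^Tv^\top Rv\,dt, \tag{2}$$
where the integral is taken along the path of $u$ from $z_0$.

Fix a closed set $K\subset\Omega$ with nonempty interior such that $\|H\|\le H_0$ and $0\prec R_-I\preceq R\preceq R_+I$ on $[0,T]\times K$. These bounds hold for any compact $K$, and for $K=\mathbb R^n$ in linear quadratic problems.

A *controller* is a function $u=u^*+v$ whose error $v$ is continuous, vanishes for $z\notin K$, and is Lipschitz in $z$ uniformly in $t$. We denote the Lipschitz constant of $v$ by $\operatorname{Lip}(u)$ and set
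$$\mathcal E(u)=\sup_{z_0\in\Omega}D(u;z_0).$$
Every path can be continued backward to time $0$. Hence $\mathcal E(u)$ also bounds the performance difference from every later time-state pair.

### 2.2 Ensembles

A *rule* is a locally bounded Borel map $\Phi:(\mathbb R^m)^k\to\mathbb R^m$ that is unanimous:
$$\Phi(c,\dots,c)=c\qquad\text{for all }c\in\mathbb R^m.$$
The *ensemble* of the members $u_1,\dots,u_k$ is
$$\bar u(t,z)=\Phi\big(u_1(t,z),\dots,u_k(t,z)\big).$$
Examples include weighted means, trimmed means, medians, and selection of the most central proposal. A rule is a *dictatorship* if $\Phi(p)=p_j$ for one fixed $j$ and all $p$. For a discontinuous rule, $\mathcal E(\bar u)$ is the supremum of (2) over all absolutely continuous solutions of (1).

## 3 Main Results: Limits of Pointwise Ensembles

The first result says that an arbitrary controller can be split into near-optimal members. All proofs for this section are in Appendix A.

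**Theorem 1.** *Let $k\ge2$, and let $\hat u=u^*+v$ be any controller with $v$ smooth and compactly supported. There is a constant $C$ such that, for every $h\in(0,1]$, each of the following can be achieved by smooth members satisfying*
$$\mathcal E(u_j)\le Ch,\qquad \operatorname{Lip}(u_j)\le C/h. \tag{3}$$

1. ***Mean:*** *$\frac1k\sum_ju_j=\hat u$ everywhere.*
2. ***Majority:*** *at every time-state pair, at least $k-1$ members equal $\hat u$.*
3. ***Independent members:*** *the members are independent and identically distributed, satisfy (3) surely, and*
$$\mathbb E\sup\Big|\frac1k\sum_ju_j-\hat u\Big|^2\le\frac{\sup|v|^2}{k}.$$

For $k\ge3$, part 2 makes the median equal to $\hat u$, so discarding outliers does not help. In part 3, the law of a member does not depend on $k$, and adding members drives the ensemble toward $\hat u$.

The second result covers every rule.

**Theorem 2.** *Let $\Phi$ be a rule that is not a dictatorship. Let $\mu_0$ be a probability measure with compact support in the interior of $K$, and let $D_0>0$ and $\eta\in(0,1)$. There is a constant $C$ such that, for all sufficiently small $h$, there are smooth members satisfying (3) whose ensemble obeys*
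$$D(\bar u;z_0)\ge D_0$$
*on a set of initial states of $\mu_0$-measure at least $1-\eta$. The ensemble has a unique path from each of these states.*

*Consequently, $\max_j\mathcal E(u_j)\to0$ forces $\mathcal E(\bar u)\to0$ if and only if $\Phi$ is a dictatorship.*

The statement resembles Arrow's theorem [4], with dependence on the current outputs alone playing the role of independence of irrelevant alternatives. The proof is unrelated to Arrow's.

The theorem also applies when $v$ is taken as the control variable, so the rule may act on the true errors $u_j-u^*$. Thus even the oracle that always selects the proposal closest to $u^*$ fails.

The members in these examples have large Lipschitz constants. To measure the cost of this, consider rules for which there is $b\ge1$ with
$$|\Phi(p)-c|\le\frac bk\sum_{j=1}^k|p_j-c|\qquad\text{for all }p,c. \tag{4}$$
The mean has $b=1$. Every Lipschitz rule satisfies (4), as does every rule with values in the convex hull of its inputs. Define the amplification factor
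$$A_\Phi(\Lambda)=\sup\Big\{\frac{\mathcal E(\bar u)}{\max_j\mathcal E(u_j)}:\ \operatorname{Lip}(u_j)\le\Lambda,\ \ 0<\max_j\mathcal E(u_j)<\infty\Big\}.$$

**Theorem 3.** *If $\Phi$ satisfies (4) and $\operatorname{Lip}(u_j)\le\Lambda$ for all $j$, then*
$$\mathcal E(\bar u)\le9b^2\frac{R_+}{R_-}\,(1+2bH_0\Lambda T)\cdot\frac1k\sum_j\mathcal E(u_j).$$
*For each such rule and each control problem of Section 2, either $\Phi$ is a dictatorship and $A_\Phi\equiv1$, or $A_\Phi(\Lambda)=\Theta(\Lambda)$ as $\Lambda\to\infty$.*

## 4 Related Work

**Combining controllers.** Stabilizing linear gains need not form a convex set [5, 6], and switching between stable systems can destroy stability [7]. These examples do not address members whose costs approach the optimum of a fixed problem. Indeed, for a fixed infinite-horizon LQR, the cost is strongly convex in the gain near the optimum [6], so averaging sufficiently good linear gains is safe. Theorems 1 and 2 show that no such neighborhood exists for nonlinear controllers. Generalized policy improvement [8] and max-following [9] do have performance guarantees. They use the members' value functions, and Theorem 2 shows that the current outputs alone cannot suffice. We know of no earlier classification of rules of this kind.

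**Distribution mismatch.** Compounding error is usually studied for a learner that is accurate on the expert's states but not on its own [1, 10]. With continuous actions it can be exponential in the horizon [11]. Here each member is already accurate along all of its own paths. The mismatch is created by the aggregation.

**Sources of the techniques.** A rapidly oscillating positive scalar field transports points at its harmonic mean speed, a classical fact in homogenization [12]. The introductory example is a degenerate case, and is related in spirit to Parrondo's paradox [13]. Appendix A.2 uses the standard corrector of averaging theory [14]. Finiteness of the bound in Section 6 follows from Kazamaki's invariance of BMO martingales under changes of measure [15]. Lemma 2 is a quantitative form of that invariance, proved in the style of [16]; see [17] for related sharp estimates on weights. The new parts of Theorem 5 are the approximate Jensen inequality and the matching doubly exponential example.

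## 5 Theoretical Analysis on an LQR Example

The example of [1] is $\dot x=u$ with cost $\frac1T\int_0^Tu^2\,dt+x(T)^2$. Its optimal feedback is
$$u^*(t,x)=-\frac{T}{T(T-t)+1}\,x.$$
In this section the rule is the mean, $k$ is arbitrary, and each error $u_j-u^*$ is $\Lambda$-Lipschitz in the original variable $x$, with $\Lambda>0$.

We compare two ways to score controllers. Let $A_{\rm worst}$ be the supremum of $\mathcal E(\bar u)/\max_j\mathcal E(u_j)$ over such ensembles. Let $A_{\rm test}$ be the same supremum with $\mathcal E(u)$ replaced by $\int D(u;x_0)\,\mu_0(dx_0)$, where $\mu_0$ is uniform on an interval.

**Theorem 4.**

1. ***Worst-case cost:*** *$\Lambda T/12\le A_{\rm worst}\le2\lceil\Lambda T\rceil$.*
2. ***Mean test cost:*** *if $\Lambda T\ge7$, then*
$$\frac{e^{2\Lambda T-14}}{18(\Lambda T)^2}\le A_{\rm test}\le4e^{2\Lambda T}.$$

*Both lower bounds hold with two members.*

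The proof is in Appendix B. Good mean test costs of the members are therefore an exponentially weaker certificate for the ensemble than good worst-case costs.

## 6 Ensembles under Actuator Noise

The deterministic examples trap each member at a zero of its error. Noise lets a path cross such a zero, so we now consider
$$dx=(f+Gu)\,dt+\sqrt\nu\,GR^{-1/2}\,d\widetilde B,$$
where $\widetilde B$ is a Brownian motion. Let $u^*$ be the optimal feedback of this problem. We assume that its closed loop has a unique strong solution and that (2) holds in conditional expectation. Both hold in linear quadratic problems.

In this section, a controller may depend on the past of the state. We require only that its normalized error
$$w=\nu^{-1/2}R^{1/2}(u-u^*)$$
be bounded and progressively measurable. We use the weak formulation on Wiener space. Under $\mathbb P^0$, the coordinate process $B$ drives the optimal closed loop. Under the Girsanov measure $\mathbb P^w$, it has drift $w$. The worst performance difference over all times and histories is $\nu\,\mathcal N(w)$, where
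$$\mathcal N(w)=\sup_t\,\operatorname*{ess\,sup}\ \mathbb E^w\Big[\int_t^T|w|^2ds\ \Big|\ \mathcal F_t\Big].$$

Let $F(r)$ be the supremum of $\mathcal N(\frac1k\sum_jw_j)$ over all $k$ and all members with $\mathcal N(w_j)\le r$. By Brownian scaling it does not depend on $T$. The worst performance difference of a mean of $\epsilon$-optimal controllers is $\nu F(\epsilon/\nu)$.

**Theorem 5.** *The function $F$ is finite, and the following bounds hold uniformly in the dimension.*

1. ***Errors below the noise level:*** *for $0<r<2$,*
$$r\le F(r)\le-2\log(1-r/2)=r+O(r^2)\quad(r\to0).$$
2. ***Errors above the noise level:*** *as $r\to\infty$,*
$$\log\log F(r)=\frac r2+O(\log r).$$

The proof is in Appendix C. The upper bounds cover all measurable state feedbacks with bounded normalized error. The lower bound in part 2 uses two members that store a clock, a mode and a running minimum.

## 7 Conclusion and Future Work

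Near-optimality of the members does not imply near-optimality of their ensemble under any nontrivial pointwise rule. A guarantee returns when their excess cost is small compared with the inverse Lipschitz constant or, for the mean, compared with the noise intensity.

These are worst-case results. They do not show that gradient training produces such members, and they are consistent with the gains reported in [1, 2]. It remains to identify properties of training that exclude the constructions. We also do not know whether the rate in Theorem 5(2) is attained by memoryless controllers on a fixed linear system.

## Appendix A Detailed Proofs in Section 3

### A.1 Proof of Theorem 1

We multiply $v$ by an oscillating factor whose zeros block every nearly straight path. Define
$$\psi(y)=\sum_{i=1}^n4^i\sin y_i,\qquad y\in\mathbb R^n.$$
The *oscillation* of a function is its supremum minus its infimum.

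**Lemma 1.** *There are $\ell_0>0$ and $\alpha\in(0,1]$ with the following property. If a Lipschitz curve $y:[0,\ell_0]\to\mathbb R^n$ satisfies $|y'-e|\le\alpha$ almost everywhere for a unit vector $e$, then $\psi\circ y$ has oscillation greater than $2\pi$.*

*Proof.* Consider a ray $y_0+se$, $s\ge0$, and let $i$ be the largest index with $e_i\ne0$. The terms of $\psi$ with larger index are constant on the ray, and the $i$-th term attains both values $\pm4^i$. The oscillation on the ray is therefore at least
$$2\cdot4^i-2\sum_{l<i}4^l\ge8.$$
The sets of $(y_0,e)$ for which the oscillation over $0\le s\le\ell$ exceeds $7$ are open and increase with $\ell$. They cover the compact space $(\mathbb R/2\pi\mathbb Z)^n\times S^{n-1}$, so one value $\ell_0$ works for all rays.

A curve as in the statement stays within $\alpha\ell_0$ of its ray. It suffices to choose $\alpha$ with $2\alpha\ell_0\sup|\nabla\psi|\le1/2$. ∎

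**The members.** Let $\omega:\mathbb R\to[0,2]$ be smooth and $2\pi$-periodic, with at least one zero. For a phase $\theta$, put
$$u_\theta=u^*+\omega\big(\psi(z/h)+\theta\big)\,v.$$
Clearly $\operatorname{Lip}(u_\theta)\le C/h$. We claim that $\mathcal E(u_\theta)\le Ch$ uniformly in $\theta$.

Along a path, write $\omega_t$ for the multiplier and $\phi(t)=(Hv)(t,z(t))$, so that $\dot z=\omega_t\phi$. Since $|\dot z|\le2\sup|Hv|$, there is $C_1\ge1$, independent of $h$, $\theta$ and the path, with
$$|\phi|\le C_1,\qquad|\dot\phi|\le C_1.$$
A point at which the multiplier vanishes is an equilibrium at all times. By uniqueness, either the path rests at such a point and $D=0$, or $\omega_t>0$ throughout. In the second case, $\psi(z(t)/h)$ has oscillation at most $2\pi$.

Consider a time $t_0$ and let $a=|\phi(t_0)|$. Let $I$ be the interval starting at $t_0$ with nominal length $\alpha\max(a,\sqrt h)/C_1$, truncated at $T$.

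If $a<\sqrt h$, then $|\phi|\le2\sqrt h$ on $I$, and so $\omega_t^2|\phi|^2\le16h$ there.

If $a\ge\sqrt h$, parametrize $y=z/h$ by $s=\frac ah\int_{t_0}^t\omega_{t'}\,dt'$. On $I$, the derivative $dy/ds=\phi/a$ is within $\alpha$ of the unit vector $\phi(t_0)/a$. Lemma 1 gives $\int_I\omega_t\,dt\le\ell_0h/a$. Since $|\phi|\le2a$ on $I$,
$$\int_I\omega_t^2|\phi|^2dt\le8\ell_0ha.$$

In both cases the integral over $I$ is at most $Ch$ times the nominal length. Successive intervals of this kind cover $[0,T]$, and their nominal lengths sum to at most $T+1$. Finally, $v^\top Rv\le C|Hv|^2$ on the compact support of $v$, because $H$ has rank $m$. The claim follows from (2).

**The ensembles.** For part 1, take $\omega=1+\cos$ and $\theta_j=2\pi j/k$. The cosines sum to zero.

For part 2, use the same phases and choose $\omega=1$ outside an interval of length less than $2\pi/k$, modulo $2\pi$. At most one multiplier differs from $1$ at any point.

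For part 3, take $\omega=1+\cos$ and independent uniform phases. With $Z=\frac1k\sum_je^{i\theta_j}$, the mean differs from $\hat u$ by $\operatorname{Re}(e^{i\psi(z/h)}Z)\,v$. Since $\mathbb E|Z|^2=1/k$, the bound follows. ∎

### A.2 Proof of Theorem 2

We construct periodic proposals under which every member drifts but the ensemble does not. We then apply them inside small cubes. Each member drifts toward the boundary of its cube, where its error vanishes, while the ensemble remains inside and keeps paying.

**Periodic proposals.** Since $\Phi$ is not a dictatorship, for each $j$ there is $p^{(j)}\in(\mathbb R^m)^k$ with $p^{(j)}_j\ne\Phi(p^{(j)})$. Hence each of the linear maps
$$d\in\mathbb R^k\ \longmapsto\ \sum_{l=1}^kd_l\big(p^{(l)}_j-\Phi(p^{(l)})\big),\qquad j=1,\dots,k,$$
is nonzero. Choose $d$ outside their kernels, with positive entries whose sum is less than $1/2$.

Take a step function equal to $p^{(l)}$ on disjoint intervals of lengths $d_l$ compactly contained in $(0,1/2)$, and equal to zero elsewhere in $[0,1]$. Smooth it on a set of small measure while keeping it bounded. Because $\Phi(0)=0$ and $\Phi$ is locally bounded, we obtain a smooth $1$-periodic function $p(\tau)$, vanishing on $[1/2,1]$, such that
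$$a_j:=\int_0^1\big(p_j(\tau)-\Phi(p(\tau))\big)\,d\tau\ne0,\qquad j=1,\dots,k.$$

Let $\zeta$ be smooth and $1$-periodic, with $\zeta=0$ on $[0,1/2]$ and $\int_0^1\zeta=1$. For a unit vector $e\in\mathbb R^m$ and a constant $N$, define
$$c(\tau,t,z)=\zeta(\tau)\Big(u^*(t,z)-\int_0^1\Phi(p(s))\,ds\Big)+N\zeta'(\tau)e,$$
$$q_j=p_j+c-u^*,\qquad q_0=\Phi(p)+c-u^*.$$
For each $\tau$, either $c=0$ or $p=0$. Unanimity therefore gives
$$\Phi(u^*+q_1,\dots,u^*+q_k)=u^*+q_0. \tag{5}$$
Over one period in $\tau$, the mean of $q_j$ is $a_j$ and the mean of $q_0$ is $a_0:=0$.

Let $X'\subset\operatorname{int}K$ be a compact neighborhood of $\operatorname{supp}\mu_0$. On $X'$ we have $|q_0|^2\ge\frac12N^2(\zeta')^2-C_0$, with $C_0$ independent of $N$. Fix $N$ so large that
$$R_-T\Big(\frac{N^2}{4}\int_0^1(\zeta')^2-C_0\Big)\ge D_0. \tag{6}$$

**The members.** Fix $\beta\in(0,1/4)$ with $(1-4\beta)^n\ge1-\eta$. Tile space by cubes of side $\rho h$, where $\rho$ is a large constant chosen below. In each cube, call the concentric cube of relative side $1-2\beta$ its *plateau*, and the one of relative side $1-4\beta$ its *core*. By averaging over translations, we can position the grid so that the cores have $\mu_0$-measure at least $1-\eta$.

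Keep only the cubes that meet $\operatorname{supp}\mu_0$. For small $h$ they lie in $X'$. Choose a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on their plateaus, vanishes outside their interiors, and satisfies $|\nabla\chi|\le C/(\rho h)$. Define
$$u_j(t,z)=u^*(t,z)+\chi(z)\,q_j(t/h,t,z).$$

For $0\le j\le k$, introduce the corrector
$$Q_j(\tau,t,z)=H(t,z)\int_0^\tau\big(q_j(s,t,z)-a_j\big)\,ds.$$
It is periodic and Lipschitz in $\tau$ and smooth in $(t,z)$. On $X'$, it and its first derivatives in $(t,z)$ are bounded independently of $\rho$ and $h$. Below it is evaluated at $\tau=t/h$.

**Cost of the ensemble.** Start in a core. While the path is in the plateau, (5) gives $\dot z=Hq_0$. This equation is measurable in time and Lipschitz in $z$, so its solution is unique. Moreover,
$$\frac d{dt}(z-hQ_0)=-h\big(\partial_tQ_0+\partial_zQ_0\,\dot z\big)=O(h).$$
Thus $|z(t)-z_0|\le C_2h$, with $C_2$ independent of $\rho$. If $\beta\rho>C_2$, the path never leaves the plateau. For $h\le T/2$, complete periods cover at least half of $[0,T]$, so (2) and (6) give $D(\bar u;z_0)\ge D_0$.

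**Cost of a member.** A path of $u_j$ that starts where $\chi=0$ has $D=0$. Any other path remains in its cube, because the boundary consists of equilibria. Along it, $|\dot z|\le C\chi$, and hence $|h\dot\chi|\le C\chi/\rho$. Put
$$y=z-z_0-h\chi Q_j,\qquad \xi(t)=H(t,z(t))\,a_j.$$
Differentiation gives
$$\dot y=\chi\xi-h\dot\chi\,Q_j-h\chi\big(\partial_tQ_j+\partial_zQ_j\,\dot z\big)=\chi\big(\xi+O(\rho^{-1}+h)\big).$$
Since $a_j\ne0$ and $H$ has rank $m$, we have $|\xi|\ge c_0>0$ on $X'$. Fix $\rho>C_2/\beta$ large enough, and then take $h$ small enough, that the error term is at most $c_0/2$. Then
$$\xi\cdot\dot y\ge\tfrac12c_0^2\,\chi.$$
With $\rho$ fixed, $|y|\le Ch$, while $\xi$ and $\dot\xi$ are bounded independently of $h$. Integration by parts yields
$$\tfrac12c_0^2\int_0^T\chi\,dt\le\big[\xi\cdot y\big]_0^T-\int_0^T\dot\xi\cdot y\,dt\le Ch.$$
Consequently $D(u_j;z_0)\le C\int_0^T\chi^2dt\le Ch$. The bound $\operatorname{Lip}(u_j)\le C/h$ follows from the choice of $\chi$.

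Finally, the ensemble of a dictatorship is one of its members, which gives the converse. ∎

### A.3 Proof of Theorem 3

Let $\bar z$ be a path of the ensemble and $\bar v$ its error along that path. Split $[0,T]$ into at most $1+2bH_0\Lambda T$ intervals $I$ with $2bH_0\Lambda|I|\le1$.

On one such interval, start every member from the state of the ensemble at the left endpoint. Let $z_j$ be the resulting path and $v^j$ the member's error along it. All norms below are in $L^2(I)$. By Section 2.1, $R_-\|v^j\|^2\le\mathcal E(u_j)$. By (1),
$$\|\bar z-z_j\|\le H_0|I|\big(\|\bar v\|+\|v^j\|\big).$$
Apply (4) with $c=u^*(t,\bar z)$ and use the Lipschitz bound:
$$\|\bar v\|\le\frac bk\sum_j\big(\|v^j\|+\Lambda\|\bar z-z_j\|\big)\le\frac{b+1/2}{k}\sum_j\|v^j\|+\frac12\|\bar v\|.$$
Since $2b+1\le3b$, we obtain $\|\bar v\|^2\le\frac{9b^2}{k}\sum_j\|v^j\|^2$. Summing over the intervals proves the upper bound.

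If $\Phi$ is not a dictatorship, Theorem 2 with $D_0=1$ and $h=C/\Lambda$ gives $A_\Phi(\Lambda)\ge\Lambda/C^2$ for large $\Lambda$. ∎

## Appendix B Detailed Proof in Section 5

Here $D=\frac1T\int_0^Tv^2dt$. We keep the notation $\bar v$ and $v^j$ for errors along the respective paths. The optimal gain is negative, so paths starting from the same state at time $t_0$ satisfy
$$|\bar x(t)-x_j(t)|\le\int_{t_0}^t|\bar v-v^j|\,ds. \tag{7}$$

**Upper bound for worst-case cost.** Restart the members from the ensemble's state on an interval $I$ with $\Lambda|I|\le1$. With norms in $L^2(I)$, put
$$\mu=\frac1k\sum_jv^j,\qquad s^2=\frac1k\sum_j\|v^j-\mu\|^2.$$
By (7) and the Cauchy–Schwarz inequality, $\|\bar x-x_j\|^2\le\frac12|I|^2\|\bar v-v^j\|^2$. Hence
$$\|\bar v-\mu\|^2\le\frac{\Lambda^2}k\sum_j\|\bar x-x_j\|^2\le\frac12\big(\|\bar v-\mu\|^2+s^2\big).$$
Thus $\|\bar v-\mu\|\le s$, and
$$\|\bar v\|^2\le2(\|\mu\|^2+s^2)=\frac2k\sum_j\|v^j\|^2.$$
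Summing over $\lceil\Lambda T\rceil$ intervals gives the bound.

**Upper bound for mean test cost.** Start all controllers at $(0,x_0)$. Put $a=\frac1k\sum_j|v^j|$ and $S(t)=\int_0^t(|\bar v|+a)$. By (7), $|\bar v|\le a+\Lambda S$, so $\dot S\le2a+\Lambda S$. Therefore
$$|\bar v(t)|\le a(t)+2\Lambda\int_0^te^{\Lambda(t-s)}a(s)\,ds.$$
Young's inequality gives $\|\bar v\|\le2e^{\Lambda T}\|a\|$ in $L^2(0,T)$. Square this, use $\|a\|^2\le\frac1k\sum_j\|v^j\|^2$, and integrate over $x_0$.

**A family of members.** The optimal paths are $x=\varphi(t)z$, where
$$\varphi(t)=1-\frac{Tt}{T^2+1},\qquad 1-\frac tT\le\varphi(t)\le1.$$
For a nonnegative $1$-Lipschitz function $g$, the error $v=\Lambda\varphi\,g(x/\varphi)$ is $\Lambda$-Lipschitz in $x$. It gives $\dot z=\Lambda g(z)$ and
$$D=\frac{\Lambda^2}T\int_0^T\varphi^2g(z)^2\,dt\le\frac\Lambda T\int_{z(0)}^{z(T)}g(z)\,dz. \tag{8}$$

**Lower bound for worst-case cost.** Take $g_1(z)=\operatorname{dist}(z,2h\mathbb Z)$ and $g_2=h-g_1$. The area between consecutive zeros is $h^2$, so $\mathcal E(u_j)\le\Lambda h^2/T$. The mean corresponds to $\bar g=h/2$. Since $\int_0^T\varphi^2\ge T/3$, it has $D\ge\Lambda^2h^2/12$ from every initial state.

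**Lower bound for mean test cost.** Measure $z$ from the right endpoint of $\operatorname{supp}\mu_0$, and let $d>0$ be smaller than the length of the support. Take
$$g_j(z)=\min\{(z+d)_+,\ |z-jd|\},\qquad j=1,2.$$
The members have $D=0$ for $z_0\le-d$. For $-d<z_0\le0$, member $j$ remains below $jd$, so (8) gives $D\le9\Lambda d^2/(4T)$.

The mean satisfies $\bar g\ge d/2$ on $[-d/2,2d]$ and $\bar g=z-3d/2$ for $z\ge2d$. From $z_0\in[-d/2,0]$, the ensemble therefore reaches $2d$ by time $5/\Lambda$. For $t\ge5/\Lambda$ we then have $\bar g(z(t))\ge\frac d2e^{\Lambda t-5}$. Restricting the first integral in (8) to $[T-2/\Lambda,T-1/\Lambda]$ gives
$$D(\bar u;z_0)\ge\frac{\Lambda d^2}{4T}\cdot\frac{e^{2\Lambda T-14}}{(\Lambda T)^2}.$$
The interval $[-d/2,0]$ has half the $\mu_0$-measure of $[-d,0]$, which proves the bound. ∎

## Appendix C Detailed Proof in Section 6

Let $w,a,a'$ be bounded progressively measurable processes, and put
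$$W_t=\mathbb E^a\Big[\int_t^T|w|^2ds\ \Big|\ \mathcal F_t\Big].$$
Martingale representation and Girsanov's theorem give a process $g$ such that
$$dW=\big(-|w|^2+g\cdot(a'-a)\big)\,dt+g\cdot dB',\qquad W_T=0, \tag{9}$$
where $B'$ is a Brownian motion under $\mathbb P^{a'}$. We apply Itô's formula only to bounded functions of $W$. Localization and monotone convergence then justify taking conditional expectations.

### C.1 Errors below the Noise Level

Identical members with constant drift give $F(r)\ge r$.

For the upper bound, let $\bar w=\frac1k\sum_jw_j$. Apply (9) with $w=a=w_j$ and $a'=\bar w$, and call the resulting processes $W_j\in[0,r]$ and $g_j$. The function
$$U(s)=2\log(2-r+s)$$
satisfies $U'\ge1$ and $U''=-\frac12(U')^2$ on $[0,r]$. Under $\mathbb P^{\bar w}$, the drift of $U(W_j)$ is
$$-U'|w_j|^2+U'g_j\cdot(\bar w-w_j)-\tfrac14(U')^2|g_j|^2\le-|w_j|^2+|\bar w-w_j|^2.$$
The average of the right side over $j$ is $-|\bar w|^2$. Hence
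$$\mathcal N(\bar w)\le U(r)-U(0)=-2\log(1-r/2).$$

### C.2 Upper Bound for All Errors

**Lemma 2.** *Let $\Gamma(r)=re^{1+r/2}$. If $W\le r$ in (9) and $a'-a=\pm w$, then*
$$\mathbb E^{a'}\Big[\int_t^T|w|^2ds\ \Big|\ \mathcal F_t\Big]\le\Gamma(r).$$

*Proof.* Let $\lambda=\frac12+\frac1r$. Under $\mathbb P^{a'}$, the drift of $-e^{-\lambda W}$ is
$$\lambda e^{-\lambda W}\Big(-|w|^2\pm g\cdot w-\frac\lambda2|g|^2\Big)\le-\Big(\lambda-\frac12\Big)e^{-\lambda W}|w|^2\le-\frac{|w|^2}{\Gamma(r)}.$$
This process takes values in $[-1,0]$, so the claim follows. ∎

Apply Lemma 2 to each member with $a=w_j$ and $a'=0$. By convexity,
$$\mathbb E^0\Big[\int_t^T|\bar w|^2ds\ \Big|\ \mathcal F_t\Big]\le\Gamma(r).$$
A second application, with $a=0$ and $a'=\bar w$, gives $F(r)\le\Gamma(\Gamma(r))$. In particular $F$ is finite, and $\log\log F(r)\le r/2+O(\log r)$.

### C.3 Matching Lower Bound

We use one coordinate of $B$. Let $\ell\ge2$ and define
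$$\phi(y)=e^{2y}-2y-1,\qquad S=\frac{\phi(\ell)}{2\ell}\ge1.$$

**The members.** Divide time into rounds. In a round beginning at time $\sigma$, put
$$Y_t=(B_t-t)-\min_{\sigma\le s\le t}(B_s-s).$$
The next round begins when $Y$ reaches $\ell$. If a round first lasts for time $S$, both errors are set to zero permanently; we call this *shutdown*. Before shutdown, let
$$(w_1,w_2)=(2,0)\ \text{ in odd rounds},\qquad(w_1,w_2)=(0,2)\ \text{ in even rounds}.$$
Under $\mathbb P^w$, the process $Y$ is a Brownian motion with drift $w-1$, reflected at zero.

**Cost of a member.** Work under $\mathbb P^{w_j}$. In a round where $w_j=2$, the drift of $Y$ is $+1$. By optional stopping, the expected remaining duration is at most $\ell$ from any history. The expected cost of that round is thus at most $4\ell$.

In a round where $w_j=0$, the drift is $-1$ and there is no cost. We have $\frac12\phi''-\phi'=2$ and $\phi(0)=\phi'(0)=0$. Itô's formula shows that such a round, from its beginning, reaches $\ell$ before shutdown with probability at most $2S/\phi(\ell)=1/\ell$.

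Between any two costly rounds, the member must complete a whole free round. Therefore, for every horizon,
$$\mathcal N(w_j)\le4\ell\sum_{i\ge0}\ell^{-i}\le4\ell+8.$$

**Cost of the ensemble.** Until shutdown, $\bar w=1$. Under $\mathbb P^{\bar w}$, the process $Y$ is therefore a reflected Brownian motion without drift. Its expected time to reach $\ell$ is at most $\ell^2$ from any point of $[0,\ell]$. Markov's inequality, applied on successive blocks of length $2\ell^2$, bounds the probability $q$ of shutdown in a given round by
$$q\le2^{-\lfloor S/(2\ell^2)\rfloor}.$$
By Doob's inequality, each round lasts at least one unit of time with probability at least $3/4$. The rounds are independent and identically distributed until shutdown, so the expected shutdown time is at least $3/(4q)$.

The ensemble pays at rate $1$ until then. Since $F$ does not depend on the horizon, we may let $T\to\infty$ and obtain
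$$F(4\ell+8)\ge\tfrac34\cdot2^{\lfloor\phi(\ell)/(4\ell^3)\rfloor}.$$
Taking $\ell=(r-8)/4$ gives $\log\log F(r)\ge r/2-O(\log r)$. This completes the proof of Theorem 5. ∎
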